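# Minimax Regret for the Duality Gap in Arbitrarily Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play a zero-sum game whose matrix is chosen by an adversary, and each sees only her own payoff vector. Existing bounds on their cumulative duality gap are informative only when the matrices change slowly. We place no restriction on how the matrices change. Instead, we ask the players to match the cumulative duality gap of the best comparator sequence of path-length at most $P$, with leading constant one. This requires each player to minimize a convex loss whose value she never observes.

We prove that the minimax regret is $\widetilde\Theta(T^{3/4}(1+P)^{1/4})$ when the players see a public random signal. The algorithm runs in polynomial time, and the lower bound holds for $2\times2$ games. For $P=0$, this separates uncoupled players from players who pool their feedback and obtain $\widetilde O(\sqrt T)$. We also prove that without the public signal, an adaptive adversary can force linear regret.

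## 1. Introduction

Learning an equilibrium by repeated play is a basic problem in game theory and online learning. In a fixed zero-sum game, uncoupled players who observe only their own payoff vectors can make their average duality gap vanish.

Zhang et al. (2022) asked what should replace this guarantee when the payoff matrix varies. The strongest of their three performance measures is the cumulative duality gap. One of their bounds for it is
$$\widetilde O\big(T^{3/4}(1+V_T+\min\{P_T,W_T\})^{1/4}\big),$$
where $P_T$ measures the movement of the equilibria and $V_T,W_T$ measure the variation of the matrices. Anagnostides et al. (2023) obtained $O(\sqrt{T(1+V_T+P+E)})$ whenever some strategy sequence has path-length $P$ and cumulative gap $E$.

These bounds are linear in $T$ as soon as the payoffs fluctuate by a constant amount per round. In particular, they say nothing about matrices drawn independently from a fixed nondegenerate distribution. A sublinear gap is generally impossible there. The usual response in online learning is to compete with the best comparator, which suggests the following question.

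> *For every sequence of games, can uncoupled players stay as close to equilibrium as the best slowly moving strategies in hindsight?*

We call their excess cumulative gap the *gap regret*, and we determine its minimax rate (Table 1). The answer is yes if the players see a public random signal, and no if they have only independent coins. The positive result holds for each player separately. Her worst-case loss, summed over rounds, is nearly that of the best comparator.

**Table 1.** Gap regret against comparators of path-length at most $P$.

| Information available to the players | Gap regret | Source |
|---|---|---|
| Pooled feedback ($P=0$) | $\widetilde O(\sqrt T)$ | Bubeck et al. (2017), see Section 5.1 |
| Own feedback and a public signal | $\widetilde\Theta(T^{3/4}(1+P)^{1/4})$ | Theorems 1 and 3 |
| Own feedback and independent coins | $\Theta(T)$ | Theorem 4 |

**Techniques.** A player's worst-case loss is the sum of a linear function whose gradient she sees and a convex function whose value only her opponent sees. The opponent estimates the gradient of the second function and reports it by modulating her own play. The adversary can slow these reports, but only by making the second function flat. We therefore measure time by the opponent's accumulated influence on the payoffs. The resulting delays can be of order $T$. To tolerate them, the receiver runs two coupled gradient iterates, whose coupling yields a negative regret term that pays for the delay.

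**Related Work.** Cardoso et al. (2019) compare the realized payoff with the value of the summed game. Meng and Liu (2024), Vyas and Bullins (2026) and Liu et al. (2026) study measures built from the differences $x_t^\top A_tv_t-u_t^\top A_ty_t$ and their convex-concave analogues. These can vanish far from equilibrium. Vyas and Bullins also bound the duality gap under separability or a two-sided Polyak–Łojasiewicz condition. In periodic games, standard dynamics can cycle or diverge even when all the games share an equilibrium (Fiez et al., 2021; Feng et al., 2023; 2024).

We use the one-point estimator of Flaxman et al. (2005), the dynamic regret analysis of Zinkevich (2003), and restarts as in Besbes et al. (2015). Zhao et al. (2021) study that estimator with moving comparators for a single learner who observes her loss. Delayed gradients are studied by Quanrud and Khashabi (2015). Our coupled update resembles elastic averaging (Zhang et al., 2015), and cancellation by negative terms is central to Syrgkanis et al. (2015) and Zhang et al. (2022).

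The possibility of signalling through play is discussed by Daskalakis et al. (2011). Our code and our impossibility proof adapt two ideas from arbitrarily varying channels: random coding (Blackwell et al., 1960) and symmetrization (Csiszár and Narayan, 1988). Bubeck et al. (2020) prove a similar need for shared randomness in multi-player bandits.

**Organization.** Sections 2 and 3 define the protocol and the performance measure. Section 4 gives the algorithm, Section 5 states the results, and Section 6 discusses their limits. The appendices contain complete proofs.

## 2. Problem Setup and Notations

The $x$-player has $m\ge2$ actions and minimizes. The $y$-player has $n\ge2$ actions and maximizes. Put $d=\max\{m,n\}$. Each round $t\in[T]$ proceeds as follows.

1. The environment chooses $A_t\in[-1,1]^{m\times n}$, possibly using all earlier plays and signals.
2. A *public signal* $\omega_t$, independent of everything so far, is shown to both players.
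3. The players choose mixed strategies $x_t\in\Delta_m$ and $y_t\in\Delta_n$.
4. The $x$-player observes only $g_t=A_ty_t$. The $y$-player observes only $h_t=A_t^\top x_t$.

An algorithm is *uncoupled* if each player's strategy depends only on her own past observations, her private coins and the public signals. Deleting step 2 gives the protocol of Zhang et al. (2022). The signal carries no information about the game, and a common random seed hidden from the environment can implement it.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $e_i$ is a basis vector, and $\mathbf 1$ is the all-one vector. The path-length of a sequence $u$ is $\operatorname{path}(u)=\sum_{t\ge2}\|u_t-u_{t-1}\|_1$. We write $\mathbb E_t$ for expectation given everything up to and including the choice of $A_t$. In the appendices, $O(\cdot)$ hides only absolute constants. Elsewhere it may hide polynomial factors in $d$, and $\widetilde O(\cdot)$ also hides logarithms.

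## 3. What Should the Players Compete With?

Define the security levels and the duality gap by
$$\varphi_t(x)=\max_{y\in\Delta_n}x^\top A_ty,\qquad \psi_t(y)=\min_{x\in\Delta_m}x^\top A_ty,\qquad \operatorname{gap}_t(x,y)=\varphi_t(x)-\psi_t(y).$$
Let $\text{Dual-Gap}_T=\sum_t\operatorname{gap}_t(x_t,y_t)$.

**Gap Regret.** For a budget $P\ge0$, let
$$\text{Gap-Reg}_T(P)=\text{Dual-Gap}_T-\min_{\operatorname{path}(u)+\operatorname{path}(v)\le P}\ \sum_{t=1}^T\operatorname{gap}_t(u_t,v_t).$$
Let $P_T$ be the smallest total path-length of a sequence of equilibria of $A_1,\dots,A_T$. When $P\ge P_T$, the gap regret equals $\text{Dual-Gap}_T$. For smaller $P$, it remains meaningful even when the equilibria cannot be tracked.

**Security Regret.** The excess gap over a comparator $(u,v)$ is the sum of
$$\text{Sec-Reg}^x_T(u)=\sum_t\big(\varphi_t(x_t)-\varphi_t(u_t)\big)\quad\text{and}\quad \text{Sec-Reg}^y_T(v)=\sum_t\big(\psi_t(v_t)-\psi_t(y_t)\big).$$
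With fixed comparators, the $x$-player's benchmark is $\min_x\sum_t\max_y x^\top A_ty$. This is the least loss a fixed strategy can guarantee against an opponent who knows each matrix. By comparison, the benchmark of Cardoso et al. (2019) has both optimizations outside the sum, and that of dynamic NE-regret (Zhang et al., 2022) has both inside.

The difficulty is that the feedback goes to the wrong player. The loss $\varphi_t(x_t)=\max_jh_{t,j}$ of the $x$-player is seen only by the $y$-player, and symmetrically for $\psi_t(y_t)$.

**Remark (Individual regret).** Individual regret and dynamic NE-regret are at most $\text{Dual-Gap}_T$ (Zhang et al., 2022). So sublinear gap regret makes both sublinear whenever the best comparator has sublinear gap.

In general, security regret and individual regret conflict. Let row 1 of $A_t$ be $\pm(1,-1)$ with a fresh fair sign, and let row 2 be $(\frac12,\frac12)$. The security regret against row 2 is $\frac12\sum_tx_{t,1}$. The expected individual regret against row 1 is $\frac12\sum_t\mathbb Ex_{t,2}$. Their expectations add up to $T/2$.

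## 4. Proposed Algorithm

We describe one run with horizon $T$ and failure probability $\zeta\in(0,1)$. If $T<d^4$, the players use arbitrary fixed strategies. Otherwise, for a sufficiently large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\ln(dT/\zeta)\rceil,\qquad \delta=T^{-1/4},\qquad B=d\Lambda,$$
$$\Theta=\Lambda^2\sqrt{dT},\qquad Q=d^2\Theta,\qquad \eta=(\Lambda QT)^{-1/2}.$$

The players maintain *centers* $\bar x_t$ and $\bar y_t$, which are mixed strategies with all coordinates at least $\delta$. The public signal consists of the following independent variables:

- a round type, with the probabilities in the table below;
- uniform unit vectors $\xi_t\in\mathbb R^m$ and $\xi'_t\in\mathbb R^n$, each orthogonal to $\mathbf 1$;
- uniform $i_t\in[m]$, $j_t\in[n]$, $\beta_t\in[B]$ and $U_t\in[0,1]$;
- uniform signs $\sigma_{s,t}$, one for each $s\le t$.

| Type | Probability | $x_t$ | $y_t$ |
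|---|---|---|---|
| dither | $1/2$ | $\bar x_t+\delta\xi_t$ | $\bar y_t+\delta\xi_t'$ |
| $x$-probe | $\Lambda/\Theta$ | $e_{i_t}$ | $\bar y_t$ |
| $y$-probe | $\Lambda/\Theta$ | $\bar x_t$ | $e_{j_t}$ |
| $y$-talk | $1/8$ | $\bar x_t$ | see Section 4.2 |
| $x$-talk | $1/8$ | symmetric to $y$-talk | $\bar y_t$ |
| idle | the remainder | $\bar x_t$ | $\bar y_t$ |

The algorithm has two halves that run simultaneously. We describe the half that steers $\bar x_t$. The other is obtained by exchanging the players and replacing $A_t$ with $-A_t^\top$.

### 4.1 Gradient Estimates

Write $\varphi_t(x)=\langle x,g_t\rangle+(\varphi_t(x)-x^\top A_ty_t)$. The $x$-player knows the gradient of the first term. The $y$-player knows the value of the second term at $x_t$:
$$c_t=\max_jh_{t,j}-\langle h_t,y_t\rangle\in[0,2].$$
She computes
$$\hat\gamma_t=\frac{2(m-1)}{\delta}\,c_t\,\xi_t\cdot\mathbb 1\{t\text{ is a dither round}\},\qquad \Gamma_t=\sum_{\tau\le t}\hat\gamma_\tau. \tag{1}$$

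### 4.2 Epochs and Messages

**Epochs.** In an $x$-probe round, the $y$-player sees a random row of $A_t$ and records the variance of its $n$ entries. She divides time into consecutive epochs. An epoch is *complete*, and ends, once the variances recorded in it sum to at least $3\Lambda$.

**Encoding.** The message of an epoch starting at round $s$ is $\Gamma_{s-1}$ rounded to a nearest integer vector. Its coordinates are $O(dT^{5/4})$, so a fixed binary encoding represents it as $M\in\{\pm1\}^B$.

Call $t\ge s$ a *slot for $s$* if it is a $y$-talk round and $U_t\le(t-s+1)/T$. In a $y$-talk round of the epoch starting at $s$, she plays
$$y_t=\begin{cases}e_{j_t}&\text{if $t$ is a slot for $s$ and }\sigma_{s,t}M_{\beta_t}=+1,\\ \mathbf 1/n&\text{if $t$ is a slot for $s$ and }\sigma_{s,t}M_{\beta_t}=-1,\\ \bar y_t&\text{otherwise.}\end{cases} \tag{2}$$

**Decoding.** The $x$-player does not know the epochs. For every $s\le t$ and $\beta\in[B]$, she maintains
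$$Z_{s,\beta}(t)=\sum_{\tau=s}^t\mathbb 1\{\tau\text{ is a slot for }s,\ \beta_\tau=\beta\}\,\sigma_{s,\tau}\frac{\|g_\tau\|^2}{m}. \tag{3}$$
Let $\theta(\ell)=\ell/\sqrt{dT}+2\Lambda$. The first time that $|Z_{s,\beta}(t)|>\theta(t-s+1)$, she records the sign of $Z_{s,\beta}(t)$ as bit $\beta$ of message $s$. A message is *delivered* in the round in which its last missing bit is recorded.

### 4.3 Coupled Update

Let $R_t$ be the vector most recently delivered by the end of round $t$, with ties broken arbitrarily. Before the first delivery, $R_t=0$. Put $r_t=R_t-R_{t-1}$.

Let $a_t=t-t'$, where $t'$ is the last delivery round strictly before $t$, or $0$ if there is none. Put $\lambda_t=1/(4a_t)$.

Let $\Pi$ be the Euclidean projection onto $\mathcal K=\{x\in\Delta_m:\min_ix_i\ge\delta\}$. Starting from $\bar x_1=z_1=\mathbf 1/m$, the $x$-player updates
$$\begin{aligned}\bar x_{t+1}&=\Pi\big(\bar x_t-\eta g_t-\lambda_t(\bar x_t-z_t)\big),\\ z_{t+1}&=\Pi\big(z_t-\eta r_t+\lambda_t(\bar x_t-z_t)\big).\end{aligned} \tag{4}$$
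Her own feedback drives $\bar x_t$, and the reports drive $z_t$. The attraction between the two weakens as the last report ages.

> **Algorithm 1** (the half that steers the $x$-player). In each round:
> 1. Both players play according to the round type and (2).
> 2. The $y$-player updates (1). In an $x$-probe round, she records a variance and ends the epoch if it is complete.
> 3. The $x$-player updates (3), records any new bits, and applies (4).

## 5. Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

We begin with the upper bound.

**Theorem 1 (Upper bound).** *Let $P\in[0,T]$ and $\zeta\in(0,1)$. Suppose the players restart Algorithm 1 every $\lceil T/(1+P)\rceil$ rounds, giving each run its own length as horizon and failure probability $\zeta/T$. Against any adaptive environment, with probability at least $1-\zeta$, all sequences $u,v$ of path-length at most $P$ satisfy*
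$$\max\{\text{Sec-Reg}^x_T(u),\ \text{Sec-Reg}^y_T(v)\}\le C\,d^{5/4}\ln^{3/2}(dT/\zeta)\;T^{3/4}(1+P)^{1/4},$$
*where $C$ is an absolute constant. In particular, $\text{Gap-Reg}_T(P)$ is at most twice this bound.*

The comparators may be chosen in hindsight. Taking them to be equilibria gives the following.

**Corollary 2.** *On the event of Theorem 1, if $P_T\le P$, then $\text{Dual-Gap}_T=\widetilde O(T^{3/4}(1+P)^{1/4})$, however much the matrices vary.*

The dependence on $T$ and $P$ in Theorem 1 is optimal up to logarithms.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $m=n=2$ and $P\in[0,T]$. For every uncoupled algorithm, with any public signal, some fixed sequence of matrices gives*
$$\mathbb E\,\text{Gap-Reg}_T(P)\ge c\,T^{3/4}(1+P)^{1/4}.$$

The exponent $3/4$ is caused by uncoupledness. Players who pool their feedback observe $\operatorname{gap}_t(x_t,y_t)=\max_jh_{t,j}-\min_ig_{t,i}$, and $\operatorname{gap}_t$ is convex. For any fixed sequence of bounded convex losses on a convex body in $\mathbb R^k$, function values suffice for expected regret $\operatorname{poly}(k,\log T)\sqrt T$ (Bubeck et al., 2017). Such players therefore achieve $\mathbb E\,\text{Gap-Reg}_T(0)=\widetilde O(\sqrt T)$.

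Finally, the public signal cannot be removed, even if we allow a large leading constant.

**Theorem 4 (Independent coins).** *Let $m=n=2$ and $\rho\ge1$. For every uncoupled algorithm that uses only independent private coins, some adaptive environment gives*
$$\mathbb E\Big[\text{Dual-Gap}_T-\rho\min_{u\in\Delta_2,\,v\in\Delta_2}\sum_t\operatorname{gap}_t(u,v)\Big]\ge\frac{T}{16\rho}.$$

### 5.2 Key Ideas for Analysis

Define the *influence* of the $y$-player in round $t$ by
$$J_t=\frac1{mn}\sum_{j=1}^n\|A_t(e_j-\mathbf 1/n)\|^2\in[0,1].$$
This is the average variance of a row of $A_t$. It controls the size of the gradient that the $x$-player is missing, the cost of signalling, and the strength of the signal. The next lemma concerns a single run. Its event $\mathcal E$ is defined in Lemma 8 and has probability at least $1-\zeta$.

**Lemma 5 (Delivery).** *On $\mathcal E$, every epoch $I$ satisfies $\sum_{t\in I}J_t\le10\Theta$. Every delivered message is the correct message of an epoch. The message of each complete epoch is delivered during that epoch.*

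To see how the rate arises, suppose $J_t\equiv\kappa^2$ with $\kappa\ge T^{-1/4}$, and ignore dimensions and logarithms. An epoch lasts $N\approx\sqrt T/\kappa^2$ rounds. It contains about $N^2/T=\kappa^{-4}$ slots, enough to detect a signal of size $\kappa^2$ in unit noise. The missing gradients of an epoch sum to at most $\kappa N$. Gradient descent on the $T/N$ reports therefore pays $\kappa N\sqrt{T/N}=T^{3/4}$, for every such $\kappa$.

This calculation ignores that $g_t$ may move $\bar x_t$ a long way while a report is in transit. The usual analysis of delays charges the missing gradient for all of that movement. In (4), it is charged only for the movement of $z_t$ and for the distance $\|\bar x_t-z_t\|$. The coupling supplies a negative term that controls both (Lemma 10).

## 6. Discussions and Future Directions

Uncoupled players with a public signal can learn to be as close to equilibrium as any slowly moving comparator, on every sequence of zero-sum matrix games. Theorems 1 and 3 give the optimal rate in $T$ and $P$ up to logarithms.

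The upper bound requires both players to follow the algorithm and takes $P$ as an input. When $V_T$ is small, the bound of Anagnostides et al. (2023) can be smaller than that of Corollary 2. Our lower bound uses comparators with nonzero gap, so it does not show that the corollary is tight. We leave open the best dependence on $d$, the price of not knowing $P$, and the optimal rate with independent coins against an oblivious environment.

## References

- Anagnostides, Panageas, Farina and Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023.
- Besbes, Gur and Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- Blackwell, Breiman and Thomasian. The capacities of certain channel classes under random coding. Ann. Math. Statist., 1960.
- Bubeck, Lee and Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
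- Bubeck, Li, Peres and Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. COLT, 2020.
- Cardoso, Abernethy, Wang and Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.
- Csiszár and Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. IEEE Trans. Inf. Theory, 1988.
- Daskalakis, Deckelbaum and Kim. Near-optimal no-regret algorithms for zero-sum games. SODA, 2011.
- Feng, Fu, Hu, Li, Panageas, Peng and Wang. On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. arXiv:2310.02604, 2023.
- Feng, Li, Panageas and Wang. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. arXiv:2406.10605, 2024.
- Fiez, Sim, Skoulakis, Piliouras and Ratliff. Online learning in periodic zero-sum games. NeurIPS, 2021.
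- Flaxman, Kalai and McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- Liu, Yan, Mei and Zhao. Forgetting-factor regret for online zero-sum games. arXiv:2607.07078, 2026.
- Meng and Liu. Proximal point method for online saddle point problem. Preprint, 2024.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Quanrud and Khashabi. Online learning with adversarial delays. NeurIPS, 2015.
- Syrgkanis, Agarwal, Luo and Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.
- Vyas and Bullins. Online min-max optimization: from individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
- Zhang, Choromanska and LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.
- Zhang, Zhao, Luo and Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.
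- Zhao, Wang, Zhang and Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A. Proofs for Section 5

### A.1 Proof of Theorem 1 (Upper Bound)

**A single run.** Consider a run of length $T\ge d^4$ on the event $\mathcal E$. For a sequence $u$ in $\Delta_m$, put $u'_t=(1-m\delta)u_t+\delta\mathbf 1\in\mathcal K$. Then $\|u_t'-u_t\|_1\le2m\delta$ and $\operatorname{path}(u')\le\operatorname{path}(u)$. Define
$$D^x=\sum_t\|A_t^\top(x_t-\bar x_t)\|_\infty,\qquad D^y=\sum_t\|A_t(y_t-\bar y_t)\|_\infty.$$

Replacing $x_t$ by $\bar x_t$ changes the security regret by at most $D^x$. Replacing $u_t$ by $u'_t$ changes it by at most $2m\delta T$. Now apply Lemma 6, and replace $A_t\bar y_t$ by $g_t$ at a total cost of at most $2D^y$. This gives
$$\text{Sec-Reg}^x_T(u)\le\sum_t\langle g_t+\gamma_t,\bar x_t-u_t'\rangle+D^x+2D^y+4d\delta T.$$
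Since $d\delta T\le\sqrt{QT}$, Lemmas 9 and 10 yield
$$\text{Sec-Reg}^x_T(u)\le O\big((1+\operatorname{path}(u))\sqrt{\Lambda QT}\big)=O\big((1+\operatorname{path}(u))\,d^{5/4}\Lambda^{3/2}T^{3/4}\big). \tag{5}$$
The final bound also holds for $T<d^4$, because the regret is then at most $2T\le2dT^{3/4}$.

**Restarts.** Let $T$ again denote the full horizon. There are at most $\min\{T,2+P\}$ runs, each of length at most $3T/(1+P)$. With probability at least $1-\zeta$, (5) holds in all of them. The path-lengths of $u$ within the runs sum to at most $P$. The total is therefore
$$O\Big((1+P)\,d^{5/4}\ln^{3/2}(dT/\zeta)\,\big(T/(1+P)\big)^{3/4}\Big).$$
The argument for the $y$-player is symmetric. ∎

### A.2 Proof of Theorem 3 (Lower Bound)

**The environment.** Divide $[T]$ into at most $1+\lfloor P/2\rfloor$ blocks, each of length at most
$$\ell=\Big\lceil \frac{T}{1+\lfloor P/2\rfloor}\Big\rceil\le\frac{5T}{1+P}.$$
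Let $\varepsilon=c_1\ell^{-1/4}$ for a small absolute constant $c_1\le\frac12$. For each block, draw an independent uniform row $\iota\in\{1,2\}$. In each round, independently draw a fair sign $\chi_t$ and a vector $o_t\in[-\frac12,\frac12]^2$ with the even density $f$ of Lemma 14. The two columns of $A_t$ are
$$o_t+\varepsilon\chi_te_\iota\qquad\text{and}\qquad o_t-\varepsilon\chi_te_\iota.$$

**The comparator.** Take $u_t=e_{3-\iota}$ and $v_t=(\frac12,\frac12)$. Their total path-length is at most $P$. We have $\varphi_t(x)=\langle x,o_t\rangle+\varepsilon x_\iota$, and
$$g_t=o_t+\chi_t\nu_t,\qquad\text{where }\nu_t=\varepsilon(y_{t,1}-y_{t,2})e_\iota.$$
The pair $(o_t,\chi_t)$ is independent of $\iota$, of $(x_t,y_t)$ and of the past. By concavity of the minimum, $\mathbb E\psi_t(y_t)\le\mathbb E\min_io_{t,i}=\mathbb E\psi_t(v_t)$. Since $\mathbb Eo_t=0$, it follows that
$$\mathbb E\,\text{Gap-Reg}_T(P)\ge\varepsilon\sum_t\mathbb E\,x_{t,\iota}. \tag{6}$$

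**The $x$-player cannot identify $\iota$.** Fix a block. Condition on the history before it and on all private coins and public signals. Then $\iota$ is still uniform, and each $x_t$ in the block is a fixed function of the earlier observations in the block.

Fix $\iota$ as well. Given the earlier observations, the density of $g_t$ is a mixture of densities $f_\nu$ with $\|\nu\|\le\varepsilon$. By Lemma 14, its affinity with $f$ is at least $1-C_1\varepsilon^4$. Integrate out the observations from last to first. The joint law of the observations in the block then has affinity at least
$$(1-C_1\varepsilon^4)^\ell\ge1-C_1c_1^4$$
with the law of independent draws from $f$. Two laws with affinity $\alpha$ have total variation distance at most $\sqrt{1-\alpha^2}$. For small $c_1$, the distance here is at most $1/4$.

Under independent draws from $f$, the law of $x_t$ does not depend on $\iota$, so $x_{t,\iota}$ has mean $1/2$ after averaging over $\iota$. Under the true law, its mean is therefore at least $1/4$. By (6), the expected regret is at least $\varepsilon T/4\ge cT^{3/4}(1+P)^{1/4}$. The matrices are drawn independently of the players' randomness, so some fixed sequence attains this bound. ∎

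### A.3 Proof of Theorem 4 (Independent Coins)

**The environment.** Let $\varepsilon=1/(4\rho)$. In each round, a fresh fair coin determines two vectors $F_t^1,F_t^2\in\mathbb R^2$. On heads, $F_t^i=\varepsilon e_i$. On tails, $F_t^1=F_t^2=-\frac12\mathbf 1$.

At the start, the environment draws a uniform $\iota\in\{1,2\}$ and puts $\iota'=3-\iota$. It runs a copy of the $y$-player's algorithm with independent coins. Let $p_t$ and $p'_t$ be the weights that the real player and the copy put on column 2. Define two matrices by their columns:
$$A_t=\big[\,p_t'F_t^{\iota'},\ \ p_t'F_t^{\iota'}+F_t^{\iota}\,\big],\qquad A_t'=\big[\,p_tF_t^{\iota},\ \ p_tF_t^{\iota}+F_t^{\iota'}\,\big].$$
All entries lie in $[-1,1]$. The environment plays $A_t$, and after the round it gives the copy the feedback $(A'_t)^\top x_t$. Thus $A_t$ does not depend on the real players' current moves.

**Symmetry.** Label the real $y$-player $\iota$ and the copy $\iota'$. The $x$-player observes $p_tF_t^\iota+p'_tF_t^{\iota'}$. Hence the joint law of the $x$-player, instance 1 and instance 2 does not depend on which instance is real. It follows that $\mathbb Ex_{t,\iota}=\frac12$ and $\mathbb Ep_t=\mathbb Ep_t'$.

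**The gaps.** The players' gap is at least $\varphi_t(x_t)-x_t^\top A_ty_t$. This equals $(1-p_t)\varepsilon x_{t,\iota}$ on heads and $p_t/2$ on tails. Since $\varepsilon\le\frac14$,
$$\mathbb E\operatorname{gap}_t(x_t,y_t)\ge\frac\varepsilon2\big(\mathbb Ex_{t,\iota}-\mathbb Ep_t\big)+\frac{\mathbb Ep_t}4\ge\frac\varepsilon4+\frac{\mathbb Ep_t}8.$$
The fixed pair $(e_{\iota'},e_1)$ has gap $\varepsilon p_t'$ on heads and $0$ on tails. So $\rho$ times its expected gap is $\mathbb Ep_t/8$. Subtracting and summing over $t$ gives $\varepsilon T/4=T/(16\rho)$. ∎

## B. Key Lemmas

Throughout this section we consider one run of length $T\ge d^4$. Every statement also holds for the other half of the algorithm.

Let $\kappa_t=\max_{j,j'}\|A_t(e_j-e_{j'})\|$ and $\gamma_t=\mathbb E_t\hat\gamma_t$. Convexity of the norm and the definition of $J_t$ give
$$\|A_t(y-y')\|\le\kappa_t\quad\text{for all }y,y'\in\Delta_n,\qquad\qquad\kappa_t^2\le2d^2J_t. \tag{7}$$

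**Lemma 6 (The missing gradient).** *We have $\|\gamma_t\|\le\kappa_t$, and for every $u\in\Delta_m$,*
$$\varphi_t(\bar x_t)-\varphi_t(u)\le\langle A_t\bar y_t+\gamma_t,\bar x_t-u\rangle+2\delta\sqrt m.$$

*Proof.* Let
$$G(x)=\varphi_t(x)-x^\top A_t\bar y_t=\max_j\langle x,A_t(e_j-\bar y_t)\rangle.$$
This function is convex and $\kappa_t$-Lipschitz, and $\kappa_t\le2\sqrt m$. A dither round has probability $1/2$, and $\xi_t'$ has mean zero and is independent of $\xi_t$. Hence
$$\gamma_t=\frac{m-1}\delta\,\mathbb E_t\big[G(\bar x_t+\delta\xi_t)\xi_t\big].$$
Apply Lemma 13 within the affine hull of $\Delta_m$. It shows that $\gamma_t$ is the gradient at $\bar x_t$ of the average $\widetilde G$ of $G$ over balls of radius $\delta$. The function $\widetilde G$ is convex and $\kappa_t$-Lipschitz, and $G\le\widetilde G\le G+\delta\kappa_t$. Thus $\|\gamma_t\|\le\kappa_t$ and
$$G(\bar x_t)-G(u)\le\langle\gamma_t,\bar x_t-u\rangle+\delta\kappa_t.$$
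Adding $\langle A_t\bar y_t,\bar x_t-u\rangle$ proves the lemma. ∎

**Lemma 7 (The signal).** *Let $X$ be the round-$t$ summand of $Z_{s,\beta}$, and let $\ell=t-s+1$. Then $|X|\le1$ and $\mathbb E_tX^2\le\ell/(8BT)$. If the epoch containing $t$ starts at $s$ and has message $M$, then*
$$\mathbb E_tX=M_\beta\,\frac{\ell J_t}{16BT}.$$
*Otherwise $\mathbb E_tX=0$.*

*Proof.* The indicator in (3) equals one with probability $\ell/(8BT)$, and $\|g_t\|^2\le m$. This gives the first two claims.

The start of the current epoch and its message are determined before round $t$. If that start is not $s$, then $\sigma_{s,t}$ is independent of $g_t$ and the indicator, so the mean is zero.

Otherwise, condition on the indicator being one. The sign $\sigma_{s,t}M_\beta$ is uniform, so by (2) the conditional mean of $X$ is
$$\frac{M_\beta}{2m}\Big(\frac1n\sum_j\|A_te_j\|^2-\|A_t\mathbf 1/n\|^2\Big)=\frac{M_\beta J_t}2.\qquad∎$$

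Let $\bar Z_{s,\beta}(t)$ be the sum of the conditional means of the summands in (3). Let $Y_t\in[0,1]$ be the variance recorded in round $t$, or zero if $t$ is not an $x$-probe round.

**Lemma 8 (The event $\mathcal E$).** *With probability at least $1-\zeta$, the following hold in both halves, for all intervals $I\subseteq[T]$, all $s\le t$ and all $\beta$:*

- **(a)** $\frac{\Lambda}{2\Theta}\sum_IJ_t-\Lambda\le\sum_IY_t\le\frac{2\Lambda}{\Theta}\sum_IJ_t+\Lambda$.
- **(b)** $|Z_{s,\beta}(t)-\bar Z_{s,\beta}(t)|\le\theta(t-s+1)$.
- **(c)** $\|\sum_I(\hat\gamma_t-\gamma_t)\|\le\sqrt{Q|I|}$ *and* $|\sum_{t\le T}\langle\hat\gamma_t-\gamma_t,z_t\rangle|\le\sqrt{QT}$.
- **(d)** $D^y\le2\sum_t\mathbb E_t\|A_t(y_t-\bar y_t)\|_\infty+2\Lambda$.

*Proof.* We have $\mathbb E_tY_t=\Lambda J_t/\Theta$, and the summands of $D^y$ lie in $[0,2]$. So (a) and (d) follow from Lemma 11(i).

For (b), let $\ell=t-s+1$. By Lemma 7, the conditional variances sum to at most $\ell^2/(8BT)$. Lemma 11(ii) bounds the deviation by $\ell/(2\sqrt{dT})+2\Lambda\le\theta(\ell)$.

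For (c), we have $\|\hat\gamma_t-\gamma_t\|\le8d/\delta$. Also $\|z_t\|\le1$, and $z_t$ is determined before round $t$. Apply Lemma 11(iii), noting that $2\Lambda(8d/\delta)^2=128d^2\Lambda\sqrt T\le Q$.

There are $O(BT^2)$ events, each failing with probability at most $2e^{-\Lambda}$. For large $C_0$, these probabilities sum to at most $\zeta$. ∎

**Proof of Lemma 5.** Every epoch $I$ has $\sum_IY_t\le3\Lambda+1\le4\Lambda$, so (a) gives $\sum_IJ_t\le10\Theta$. A complete epoch has $\sum_IY_t\ge3\Lambda$, so (a) gives $\sum_IJ_t\ge\Theta$.

Suppose bit $\beta$ of message $s$ is recorded in round $t$. By (b), $\bar Z_{s,\beta}(t)$ is nonzero and has the recorded sign. By Lemma 7, an epoch starts at $s$ and this sign is $M_\beta$. Thus every delivered message is correct.

Now take a complete epoch with start $s$ and length $N$. Suppose that bit $\beta$ is not recorded during it. By (b) and Lemma 7,
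$$\frac1{16BT}\sum_{i=1}^{\ell}i\,J_{s+i-1}\le2\theta(\ell)\qquad\text{for all }\ell\le N.$$
Put $\ell_0=\Lambda\sqrt{dT}$. For $\ell_0\le\ell\le N$ we have $\theta(\ell)\le3\ell/\sqrt{dT}$, and so $\sum_{i\le\ell}iJ_{s+i-1}\le96\,\ell\ell_0$. Therefore
$$\sum_{\ell/2<i\le\ell}J_{s+i-1}\le192\,\ell_0.$$
Apply this with $\ell=N,\lfloor N/2\rfloor,\dots$ as long as $\ell\ge\ell_0$. Fewer than $\ell_0$ rounds remain, and each has $J_t\le1$. The total influence of the epoch is thus at most
$$\ell_0\big(1+192(1+\log_2T)\big)<\Lambda\ell_0=\Theta$$
for large $C_0$. This contradicts completeness. ∎

Write $I_1,I_2,\dots$ for the epochs and $N_k=|I_k|$. By Lemma 5 and (7), on $\mathcal E$,
$$\sum_{t\in I_k}\kappa_t^2\le20Q\qquad\text{for every }k. \tag{8}$$

**Lemma 9 (Cost of leaving the centers).** *On $\mathcal E$, both $D^x$ and $D^y$ are $O(\sqrt{QT})$.*

*Proof.* The $y$-player leaves her center only in dither rounds, $y$-probe rounds and slots of her current epoch. For $t\in I_k$, these three cases and (7) give
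$$\mathbb E_t\|A_t(y_t-\bar y_t)\|_\infty\le\delta\sqrt d+\frac{2\Lambda}\Theta+\frac{N_k}T\kappa_t.$$
The first two terms sum to $O(\sqrt d\,T^{3/4})$. By (8) and Cauchy–Schwarz, the third sums to at most
$$\sum_k\frac{N_k}T\sqrt{20QN_k}\le\sqrt{20QT}.$$
Now use (d). The bound on $D^x$ is the same statement for the other half. ∎

**Lemma 10 (Regret of the coupled update).** *On $\mathcal E$, every sequence $u$ in $\mathcal K$ satisfies*
$$\sum_t\langle g_t+\gamma_t,\bar x_t-u_t\rangle\le O\big((1+\operatorname{path}(u))\sqrt{\Lambda QT}\big).$$

*Proof.* Put $N_0=0$ and $L_k=N_{k-1}+N_k$. Then $L_k\le T$ and $\sum_kL_k\le2T$.

*Ages.* By Lemma 5, each complete epoch contains exactly one delivery, and an incomplete last epoch contains at most one. Within an epoch, $a_t$ therefore increases by one per round, apart from at most one reset. Hence
$$a_t\le L_k\quad(t\in I_k),\qquad\qquad\sum_{t\in I_k}\lambda_t\le\tfrac12(1+\ln T)\le\Lambda. \tag{9}$$

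*Backlog.* Let $b_t=\Gamma_t-R_t$, with $b_0=0$. For $t\in I_k$, the vector $R_t$ is the rounding of $\Gamma_{s-1}$, where $s$ is the start of $I_{k-1}$ or $I_k$. So each of $b_t$ and $r_t$ is a sum of $\hat\gamma_\tau$ over a possibly empty subinterval of $I_{k-1}\cup I_k$, up to a rounding error of norm at most $\sqrt d$.

By Lemma 6 and (8), the corresponding sum of $\gamma_\tau$ has norm at most $\sqrt{40QL_k}$. Together with (c), this gives
$$\|b_t\|,\ \|r_t\|\le9\sqrt{QL_k}\qquad(t\in I_k). \tag{10}$$
Since $r_t\ne0$ at most once per epoch,
$$\sum_t\big(\|r_t\|^2+\|b_t\|\|r_t\|\big)=O(QT). \tag{11}$$

*Decomposition.* Let $w_t=\bar x_t-z_t$, $S=\frac1\eta\sum_t\lambda_t\|w_t\|^2$ and $\pi=1+\operatorname{path}(u)$. Then
$$\begin{aligned}\langle g_t+\gamma_t,\bar x_t-u_t\rangle={}&\underbrace{\langle g_t,\bar x_t-u_t\rangle+\langle r_t,z_t-u_t\rangle}_{\text{(i)}}+\underbrace{\langle\gamma_t,w_t\rangle}_{\text{(ii)}}\\&+\underbrace{\langle\hat\gamma_t-r_t,z_t-u_t\rangle}_{\text{(iii)}}+\underbrace{\langle\gamma_t-\hat\gamma_t,z_t-u_t\rangle}_{\text{(iv)}}.\end{aligned}$$

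*Term (i).* Update (4) is projected gradient descent on $\mathcal K\times\mathcal K$ with step $\eta$ and vectors
$$\nabla_t=(g_t+\lambda_tw_t/\eta,\ \ r_t-\lambda_tw_t/\eta).$$
The inner product of $\nabla_t$ with $(\bar x_t-u_t,\,z_t-u_t)$ equals $\text{(i)}+\lambda_t\|w_t\|^2/\eta$. Since $\lambda_t\le\frac14$,
$$\frac\eta2\|\nabla_t\|^2\le\eta\|g_t\|^2+\eta\|r_t\|^2+\frac{\lambda_t\|w_t\|^2}{2\eta}.$$
Apply Lemma 12 with comparators $(u_t,u_t)$. Using (11) and $\|g_t\|^2\le d$,
$$\sum_t\text{(i)}\le O(\pi/\eta+\eta QT)-S/2.$$

*Term (ii).* Young's inequality gives $\langle\gamma_t,w_t\rangle\le\lambda_t\|w_t\|^2/(4\eta)+4\eta a_t\|\gamma_t\|^2$. By Lemma 6, (8) and (9),
$$\sum_t\text{(ii)}\le S/4+O(\eta QT).$$

*Term (iii).* We have $\hat\gamma_t-r_t=b_t-b_{t-1}$. Summation by parts gives
$$\sum_t\text{(iii)}=\langle b_T,z_T-u_T\rangle+\sum_{t<T}\langle b_t,u_{t+1}-u_t\rangle+\sum_{t<T}\langle b_t,z_t-z_{t+1}\rangle.$$
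The first two parts are $O(\pi\sqrt{QT})$ by (10). Projection is nonexpansive, so $\|z_t-z_{t+1}\|\le\eta\|r_t\|+\lambda_t\|w_t\|$. Hence
$$\langle b_t,z_t-z_{t+1}\rangle\le\eta\|b_t\|\|r_t\|+\eta\lambda_t\|b_t\|^2+\frac{\lambda_t\|w_t\|^2}{4\eta}.$$
By (9), (10) and (11),
$$\sum_t\text{(iii)}\le S/4+O\big(\pi\sqrt{QT}+\eta\Lambda QT\big).$$

*Term (iv).* The part involving $z_t$ sums to at most $\sqrt{QT}$ by (c). Also by (c), every prefix sum of $\hat\gamma_t-\gamma_t$ has norm at most $\sqrt{QT}$. Summation by parts then bounds the part involving $u_t$ by $\pi\sqrt{QT}$, for all sequences $u$ at once.

Adding the four bounds cancels $S$. The lemma follows because $1/\eta=\eta\Lambda QT=\sqrt{\Lambda QT}$. ∎

## C. Technical Lemmas

**Lemma 11 (Martingale inequalities).** *Let $X_1,\dots,X_N$ be an adapted sequence and $\Lambda>0$. Each of the following holds with probability at least $1-2e^{-\Lambda}$.*

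- **(i)** *If $X_t\in[0,1]$ and $\mu$ is the sum of the conditional means, then $\mu/2-\Lambda\le\sum_tX_t\le2\mu+\Lambda$.*
- **(ii)** (Freedman, 1975) *If the $X_t$ are martingale differences with $|X_t|\le2$ whose conditional variances sum to at most a constant $V$, then $|\sum_tX_t|\le\sqrt{2V\Lambda}+2\Lambda$.*
- **(iii)** (Pinelis, 1994) *If the $X_t$ are martingale differences in a Euclidean space with $\|X_t\|\le L$, then $\|\sum_tX_t\|\le L\sqrt{2N\Lambda}$.*

Part (i) follows from Markov's inequality for the exponential supermartingales given by $e^{\pm X}\le1+(e^{\pm1}-1)X$ on $[0,1]$.

**Lemma 12** (Zinkevich, 2003). *Let $p_{t+1}=\Pi(p_t-\eta\nabla_t)$, where $\Pi$ projects onto a closed convex set of diameter $D$ containing $p_1$. Every sequence $q_t$ in that set satisfies*
$$\sum_t\langle\nabla_t,p_t-q_t\rangle\le\frac{D^2+2D\sum_{t\ge2}\|q_t-q_{t-1}\|}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2.$$

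*Proof.* Sum $2\eta\langle\nabla_t,p_t-q_t\rangle\le\|p_t-q_t\|^2-\|p_{t+1}-q_t\|^2+\eta^2\|\nabla_t\|^2$ over $t$, and use $\|p_t-q_t\|^2-\|p_t-q_{t-1}\|^2\le2D\|q_t-q_{t-1}\|$. ∎

**Lemma 13** (Flaxman et al., 2005). *Let $G:\mathbb R^k\to\mathbb R$ be Lipschitz, and let $\widetilde G(x)$ be its average over the ball of radius $\delta$ around $x$. If $\xi$ is uniform on the unit sphere, then $\nabla\widetilde G(x)=\frac k\delta\,\mathbb E[G(x+\delta\xi)\xi]$.*

The *affinity* of two densities $f$ and $f'$ is $\int\sqrt{ff'}$.

**Lemma 14 (Shifts with a random sign).** *There are an even density $f$ supported in $[-\frac12,\frac12]^2$ and a constant $C_1$ with the following property. Put $f_\nu(o)=\frac12(f(o+\nu)+f(o-\nu))$. For $\varepsilon\le1$, every mixture of densities $f_\nu$ with $\|\nu\|\le\varepsilon$ has affinity at least $1-C_1\varepsilon^4$ with $f$.*

*Proof.* Take $f=b^4$, where $b\ge0$ is smooth, even, supported in the square, and normalized so that $\int b^4=1$. Write $b_\pm=b(o\pm\nu)$ and $H=(b_+^2+b_-^2)/2$. Then
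$$f_\nu=H^2+\tfrac14(b_+-b_-)^2(b_++b_-)^2\le H^2+(b_+-b_-)^2H.$$
It follows that $H\le\sqrt{f_\nu}\le H+\frac12(b_+-b_-)^2$.

Taylor's theorem gives $H=b^2+O(\|\nu\|^2)$ and $(b_+-b_-)^2=O(\|\nu\|^2)$, uniformly in $o$. So $\sqrt{f_\nu}-\sqrt f$ is uniformly $O(\|\nu\|^2)$, and it vanishes outside $[-\frac32,\frac32]^2$. Therefore
$$1-\int\sqrt{ff_\nu}=\frac12\int\big(\sqrt{f_\nu}-\sqrt f\big)^2=O(\|\nu\|^4).$$
Affinity is concave in each argument, so the bound extends to mixtures. ∎
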